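\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem*{thm}{Theorem}

\title[]{The Kaczmarz Kac Walk and a Perfect Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract} The Kaczmarz Kac walk modifies a linear system $Ax=b$ by
repeatedly making one random row of $A$ orthogonal to another. Steinerberger
proved a lower bound for the expected value of $\|Ax\|^2$ after one step. We
give a short geometric proof: the inequality says that the square of the change
in $A^TA$ is nonnegative on average. The argument involves no estimates and no
computation with the update formula, and it gives the exact remainder.
\end{abstract}

\maketitle

\section{Introduction and Result}
\subsection{The Kaczmarz method.} Let $A \in \mathbb{R}^{m \times n}$,
$m \geq 2$, have rows $A_1, \dots, A_m$ of length 1. The method of Kaczmarz
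\cite{kacz} solves a consistent system $Ax=b$ by projecting an approximate
solution onto one hyperplane $\{w: \langle A_i, w\rangle = b_i\}$ at a time. If
$A$ is injective and the hyperplane is chosen uniformly at random, then, by a
result of Strohmer--Vershynin \cite{strohmer}, each step multiplies the expected
squared error by at most $1 - \sigma_{\min}(A)^2/m$. One would therefore like to
increase the small singular values of $A$ without changing the solution.

\subsection{Kaczmarz Kac Walk.} Steinerberger \cite{stein} and, independently,
Detherage--Shah \cite{ds} proposed to iterate the following step.
\begin{quote}
\textbf{One step of the walk.} Draw an ordered pair $(i,j)$ of distinct indices
from the uniform distribution. Unless $A_i = \pm A_j$, replace $A_j$ by the unit
vector in the direction of $A_j - \langle A_i, A_j\rangle A_i$. Call the
resulting matrix $\phi(A)$.
\end{quote}
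Applying the same row operation to $b$ preserves the solution. The main result
of \cite{stein}, stated there for injective $A$, is as follows.

\begin{thm}[Steinerberger] If $A$ has unit rows and $A_i \neq \pm A_j$ for
$i \neq j$, then every $x \in \mathbb{R}^n$ satisfies
\begin{equation} \label{ineq}
\mathbb{E}\,\|\phi(A)x\|^2 \geq \|Ax\|^2
+ \frac{2}{m(m-1)}\left(\|Ax\|^2 - \|A^TAx\|^2\right).
\end{equation}
\end{thm}

For a unit singular vector with singular value $\sigma$, the bracket equals
$\sigma^2 - \sigma^4$, so directions with $0 < \sigma < 1$ expand on average.

\subsection{Main Result.} We prove \eqref{ineq} by showing that its two sides
differ by the expectation of a square. No assumption on the rank of $A$ is
needed.

\begin{thm} Let $A \in \mathbb{R}^{m \times n}$ have unit rows with
$A_i \neq \pm A_j$ for $i \neq j$, and let $D = \phi(A)^T\phi(A) - A^TA$. Then,
for all $x \in \mathbb{R}^n$,
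$$ \mathbb{E}\,\|\phi(A)x\|^2 = \|Ax\|^2
+ \frac{2}{m(m-1)}\left(\|Ax\|^2 - \|A^TAx\|^2\right)
+ \mathbb{E}\,\|Dx\|^2.$$
In particular, \eqref{ineq} holds.
\end{thm}

The proof in \cite{stein} inserts the formula for the new row, estimates its
normalizing factor, expands, restores the diagonal terms, and then evaluates one
double sum and estimates another. It is asked there whether a different argument
could recover what is lost in the normalizing factor. The proof in \S 2.1 does
this. It uses one property of the step, that \emph{two rows are replaced by an
orthonormal basis of their span}, and consists of expanding the squared length
of the arrow in Fig.~\ref{fig:1} and averaging. The remarks in \S 2.2 and \S 2.3
are not needed for it.

\begin{figure}[h!]
\centering
\begin{tikzpicture}[scale=1.3]
\draw[thick] (-0.4,0) -- (3.4,0) node[right] {$\mathbb{R}A_i$};
\draw[thick] (-0.2,-0.346) -- (1.3,2.252) node[above] {$\mathbb{R}A_j$};
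\draw[dashed] (2,0) -- (2,1.2) -- (1.02,1.766);
\draw[dotted] (2,0) -- (3.02,1.766) -- (1.02,1.766);
\draw[thick,->] (3.02,1.766) -- (2.06,1.233);
\filldraw (2,0) circle (0.03cm) node[below] {$p_i$};
\filldraw (1.02,1.766) circle (0.03cm) node[left] {$p_j$};
\filldraw (2,1.2) circle (0.03cm) node[below left] {$q$};
\filldraw (3.02,1.766) circle (0.03cm) node[right] {$p_i+p_j$};
\node at (2.2,1.56) {$Dx$};
\end{tikzpicture}
\caption{The projections of $x$ onto two rows ($p_i$, $p_j$) and onto their
span ($q$). The arrow is $Dx = q - p_i - p_j$.}
\label{fig:1}
\end{figure}

\subsection{Related results.} The only earlier proof of \eqref{ineq} that we
know is the one in \cite{stein}. Its two estimates, taken together, amount to
saying that the right-hand side of \eqref{square} below is nonnegative, and the
cross terms in \eqref{cross} are summed there in coordinates. What we add is
that this right-hand side is a perfect square, which makes both estimates
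unnecessary. Expanding the squared distance from a vector to a sum of its
projections is borrowed from the usual proof of Bessel's inequality. On the
plane of the two rows, $D$ has the form $I-P-Q$ for orthogonal projections
$P,Q$. Squaring this operator is a classical device associated with Kato and
Avron--Seiler--Simon \cite{avron}, see \cite{simon} for the history.
Detherage--Shah \cite{ds} track a different quantity, the volume spanned by the
vectors, and prove that linearly independent vectors converge almost surely to
an orthonormal system. None of the cited results is used below.

\section{Proof of the Theorem}
\subsection{Proof of the Theorem}
\begin{proof}
Let $p_k = \langle A_k, x\rangle A_k$ be the projection of $x$ onto the $k$-th
row, so that
$$ A^TAx = \sum_{k=1}^m p_k \qquad \mbox{and} \qquad
\|Ax\|^2 = \sum_{k=1}^m \|p_k\|^2.$$
Let $q$ be the orthogonal projection of $x$ onto the plane spanned by the chosen
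rows $A_i, A_j$. Rows $i$ and $j$ of $\phi(A)$ are an orthonormal basis of this
plane, so together they contribute $q$ and $\|q\|^2$ to the corresponding sums
for $\phi(A)$. The other rows are unchanged. Thus $Dx = q - p_i - p_j$ and,
since $\langle q, p_k\rangle = \langle x, p_k \rangle = \|p_k\|^2$ for
$k \in \{i,j\}$,
\begin{equation} \label{square}
\begin{split}
\|Dx\|^2 &= \|q\|^2 - \|p_i\|^2 - \|p_j\|^2 + 2\langle p_i, p_j\rangle \\
&= \|\phi(A)x\|^2 - \|Ax\|^2 + 2\langle p_i, p_j\rangle.
\end{split}
\end{equation}
Averaging over the $m(m-1)$ ordered pairs gives the result, because
\begin{equation} \label{cross}
\sum_{i \neq j} \langle p_i, p_j\rangle
= \Big\| \sum_{k=1}^m p_k \Big\|^2 - \sum_{k=1}^m \|p_k\|^2
= \|A^TAx\|^2 - \|Ax\|^2.
\end{equation}
\end{proof}

\subsection{Remarks.} (1) \emph{Parallel rows.} If $A_i = \pm A_j$, then
$\phi(A) = A$ and $p_i = p_j$, so the last line of \eqref{square} equals
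$2\|p_i\|^2$ and is still nonnegative. By \eqref{cross}, the inequality
\eqref{ineq} therefore holds for every matrix with unit rows.

(2) \emph{Blocks.} One can also treat several rows at once, as Detherage--Shah
do in \cite{ds2}. Let $2 \leq r \leq m$, suppose that any $r$ rows are linearly
independent, and replace the rows indexed by a uniformly random set $S$ of size
$r$ by any orthonormal basis of their span. If $q$ is the projection of $x$ onto
that span, then $Dx = q - \sum_{k \in S} p_k$ and the same expansion gives
$$ \|Dx\|^2 = \|\phi(A)x\|^2 - \|Ax\|^2
+ \sum_{i,j \in S,\; i \neq j} \langle p_i, p_j \rangle.$$
A given pair lies in $S$ with probability $r(r-1)/(m(m-1))$, so the Theorem
holds with the numerator $2$ replaced by $r(r-1)$.

\subsection{The remainder.} We return to the setting of the Theorem and write
$c_{ij} = \langle A_i, A_j\rangle$. The symmetric matrix $D$ annihilates every
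vector orthogonal to both $A_i$ and $A_j$, while $DA_i = -c_{ij}A_j$ and
$DA_j = -c_{ij}A_i$. Hence $D^2x = c_{ij}^2\, q$ and
$$ \|Dx\|^2 = c_{ij}^2 \|q\|^2.$$
In particular, \eqref{ineq} is an equality for all $x$ if and only if the rows
are orthonormal.

The remainder matters for large singular values. The discussion following the
theorem in \cite{stein} asserts that directions with singular value $\sigma>1$
contract. A lower bound cannot show this, and it can fail. For the matrix with
rows
$$ A_1 = \frac{(3,1,2)}{\sqrt{14}}, \qquad A_2 = \frac{(-3,1,2)}{\sqrt{14}},
\qquad A_3 = (0,0,1),$$
the vector $x = (1,0,0)$ is a singular vector with $\sigma^2 = \|Ax\|^2 = 9/7$.
The pairs $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ give $\|\phi(A)x\|^2 = 1$, $54/35$,
$54/35$, with mean $143/105 > 9/7$.

Contraction does hold above a larger threshold. By Cauchy--Schwarz,
$$ \|q\|^2 - \|p_i\|^2 - \|p_j\|^2 = \langle q, Dx\rangle
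\leq |c_{ij}| \, \|q\|^2,$$
so $\|q\|^2 \leq (\|p_i\|^2 + \|p_j\|^2)/(1 - |c_{ij}|)$. Multiplying by
$c_{ij}^2$ and averaging, we obtain
$$ \mathbb{E}\,\|Dx\|^2 \leq \frac{2\rho}{m(m-1)} \|Ax\|^2,
\qquad \mbox{where} \qquad
\rho = \max_{i} \sum_{j \neq i} \frac{c_{ij}^2}{1 - |c_{ij}|}.$$
The Theorem now gives the reverse inequality
$$ \mathbb{E}\,\|\phi(A)x\|^2 \leq \|Ax\|^2
+ \frac{2}{m(m-1)}\left((1+\rho)\|Ax\|^2 - \|A^TAx\|^2\right),$$
and therefore $\mathbb{E}\,\|\phi(A)x\|^2 < \|Ax\|^2$ for every nonzero $x$ in
the span of the singular vectors with $\sigma^2 > 1 + \rho$.

\begin{thebibliography}{9}

\bibitem{avron} J. Avron, R. Seiler and B. Simon, The index of a pair of
projections, \emph{J. Funct. Anal.} 120 (1994), 220--237.

\bibitem{ds} I. Detherage and R. Shah, A Kaczmarz-Inspired Method for
Orthogonalization, arXiv:2411.16101.

\bibitem{ds2} I. Detherage and R. Shah, Matrix Factorizations with Uniformly
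Random Pivoting, arXiv:2505.02023.

\bibitem{kacz} S. Kaczmarz, Angen\"aherte Aufl\"osung von Systemen linearer
Gleichungen, \emph{Bull. Int. Acad. Polon. Sci. Lett. A} 35 (1937), 355--357.

\bibitem{simon} B. Simon, Tosio Kato's Work on Non-Relativistic Quantum
Mechanics, arXiv:1711.00528.

\bibitem{stein} S. Steinerberger, Kaczmarz Kac Walk, arXiv:2411.06614.

\bibitem{strohmer} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm
with exponential convergence, \emph{J. Fourier Anal. Appl.} 15 (2009), 262--278.

\end{thebibliography}

\end{document}
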